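# Optimal Covariance Matrix Estimation under Stein's Loss: A Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ledoit and Wolf compute the almost sure limit of Stein's loss for nonlinear shrinkage estimators and construct a feasible estimator that minimizes it. This paper gives a short proof of both results in their setting: i.i.d. variates, population eigenvalues bounded away from zero and infinity, and a ratio of dimension to sample size tending to $c\in(0,1)$. The idea is to shift the population covariance matrix by a multiple of the identity and differentiate the Marčenko–Pastur law. The proof has four advantages:

1. it quotes no result on sample eigenvectors and needs no new probabilistic estimate;
2. it requires two moments for the limit and four for the feasible estimator, instead of twelve;
3. it does not go through consistent estimation of the population eigenvalues; and
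4. it identifies the uniform integrability condition that is necessary and sufficient for the loss to converge to the stated finite limit. The original proof tacitly uses a stronger condition.

The limit formula extends to $c>1$. So does the optimality of the feasible estimator, provided that the estimated population eigenvalues have a consistent harmonic mean.

KEY WORDS: Convexity, large-dimensional asymptotics, Marčenko–Pastur equation, nonlinear shrinkage, Stein's loss.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

When there are nearly as many variables as observations, the eigenvalues of the sample covariance matrix are far too dispersed. Stein (1975, 1986) proposed to correct them while keeping the sample eigenvectors. Ledoit and Wolf (2013), henceforth LW, found the asymptotically best correction under Stein's loss. Their Theorem 3.1 gives the limit of the loss, and their Theorem 5.2 shows that a feasible estimator attains the smallest limit. These two statements form the main result that we prove again. Our references are to the working paper, which was later published as Ledoit and Wolf (2018).

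The original proof rests on three substantial inputs.

1. The loss involves the sample eigenvectors. These are handled by a theorem of Ledoit and Péché (2011), whose proof reworks that of the Marčenko–Pastur theorem with weights and uses twelve moments.
2. The sample eigenvalues are confined near their limiting support by the theorem of Bai and Silverstein (1998).
3. The feasible estimator is handled by a consistency theorem for the population eigenvalues (Ledoit and Wolf, 2015), followed by a consistency theorem for the Stieltjes transform away from the edges of the support (Ledoit and Wolf, 2012).

We use none of them. The required information on eigenvectors is already present in the way the *eigenvalues* move when the population covariance matrix $\Sigma$ is replaced by $\Sigma+t\mathbb I$. The Marčenko–Pastur theorem applies for each small $t$, and the relevant statistic is convex in $t$, so its derivative converges as well. For the feasible estimator, one deterministic inequality, valid for all population spectra at once, takes care of positivity, boundedness and consistency. The only random matrix theory we quote consists of the two facts needed to write down the limit, together with the Bai–Yin theorem for the feasible estimator.

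Other routes to the Ledoit–Péché formula exist. The shortest we know is that of Benaych-Georges (2022), which combines Gaussian integration by parts with concentration of measure. It treats the weight $\Sigma$, whereas Stein's loss calls for $\Sigma^{-1}$. It yields convergence in probability for Gaussian data and indicates the extra work needed for other distributions. Louart (2021) obtains resolvent limits under finite variance from estimates on quadratic forms. Lin and Pan (2024) and Ding et al. (2024) prove finer results on individual eigenvectors by much heavier methods.

The work closest in method is Li et al. (2026). They write weighted resolvent traces as derivatives of perturbed log-determinants in order to prove a central limit theorem, while quoting the first-order limit from Ledoit and Péché. The use of convexity to differentiate a limit is classical in statistical mechanics (Griffiths, 1964). Our deterministic inequality starts from a standard two-point identity for the Marčenko–Pastur equation (see Silverstein and Choi, 1995) and is modeled on Biane's (1997) Hölder estimates for free convolution with a semicircle. Our contribution is to assemble these ideas into a complete short proof.

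Section 2 sets out the framework. Section 3 gives the limit of the loss, and Section 4 treats the feasible estimator. Section 5 covers the singular case, and Section 6 concludes. Proofs follow in the appendix.

## 2 Shrinkage in Large Dimensions

### 2.1 Framework

We write $\Rightarrow$ for weak convergence and identify distribution functions with measures.

**Assumption 2.1** (Dimension). The number of variables $p=p(n)$ satisfies $c_n:=p/n\to c\in(0,1)$.

**Assumption 2.2** (Population Covariance Matrix). $\Sigma_n$ is a nonrandom symmetric $p\times p$ matrix. For large $n$, its eigenvalues $\boldsymbol\tau_n$ lie in a fixed interval $[\underline h,\overline h]\subset(0,\infty)$. Their empirical distribution function (e.d.f.) satisfies $H_n\Rightarrow H$.

**Assumption 2.3** (Data Generating Process). One observes $Y_n:=X_n\sqrt{\Sigma_n}$. The entries of the $n\times p$ matrix $X_n$ are i.i.d. from a fixed distribution with mean zero and variance one.

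Let $S_n:=Y_n'Y_n/n$ have eigenvalues $\lambda_1\le\dots\le\lambda_p$, with e.d.f. $F_n$, and orthonormal eigenvectors $u_1,\dots,u_p$.

**Definition 2.1** (Estimators and Loss Function). We consider estimators $\widetilde S_n:=\sum_i\widetilde\varphi_n(\lambda_i)u_iu_i'$, where the possibly random function $\widetilde\varphi_n$ is positive at the sample eigenvalues for large $n$. Stein's loss is
$$
\mathcal L_n(\widetilde S_n):=\frac1p\mathsf{Tr}(\Sigma_n^{-1}\widetilde S_n)-\frac1p\log\det(\Sigma_n^{-1}\widetilde S_n)-1 .
$$

### 2.2 Known Results on Eigenvalues

**Fact 2.1** (Marčenko and Pastur, 1967; Silverstein, 1995). *For every $c>0$ and every distribution $H$ with compact support in $(0,\infty)$, there is a distribution $F=F_{c,H}$ on $[0,\infty)$ with the following properties. The measure $\underline F:=(1-c)\mathbb 1_{[0,\infty)}+cF$ is also a distribution. Write*
$$
m(z):=\int\frac{dF(x)}{x-z},\qquad v(z):=\int\frac{d\underline F(x)}{x-z}=\frac{c-1}{z}+c\,m(z).
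$$
*For $z$ in the upper half-plane $\mathbb C^+$, $v(z)$ is the only solution in $\mathbb C^+$ of*
$$
1+zv=c\int\frac{\tau v}{1+\tau v}\,dH(\tau). \tag{2.1}
$$
*If $c_n\to c$ and Assumptions 2.2–2.3 hold, then $F_n\Rightarrow F$ almost surely.*

**Fact 2.2** (Silverstein and Choi, 1995). *The function $m$ extends continuously from $\mathbb C^+$ to $(0,\infty)$, with boundary values $\breve m$. On $(0,\infty)$, $F$ has density $\mathsf{Im}[\breve m]/\pi$.*

By continuity, (2.1) also holds at $z=-s<0$. Since $1+zv=c(1+zm)$, it can be rewritten there as
$$
s\,m(-s)=\int\frac{dH(\tau)}{1+\tau v(-s)} . \tag{2.2}
$$
If $c<1$, then $v(-s)\ge(1-c)/s$, so letting $s\downarrow0$ shows that $F(\{0\})=0$.

We can now state the condition on the estimators.

**Assumption 2.4** (Limiting Shrinkage Function). There are an open set $O\subset(0,\infty)$ with $F((0,\infty)\setminus O)=0$ and a nonrandom continuous function $\widetilde\varphi$ on $O$ such that, almost surely, $\widetilde\varphi_n\to\widetilde\varphi$ uniformly on compact subsets of $O$.

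Assumptions 3.1–3.4 of LW imply Assumptions 2.1–2.4, with $O$ the interior of $\mathsf{Supp}(F)$.

## 3 Stein's Loss under Large-Dimensional Asymptotics

The eigenvectors enter the loss only through
$$
\Delta_n:=\frac1p\sum_{i=1}^p u_i'\Sigma_n^{-1}u_i\;\mathbb 1_{[\lambda_i,\infty)} .
$$
For large $n$, Assumption 2.2 gives the inequalities between measures
$$
F_n/\overline h\;\le\;\Delta_n\;\le\;F_n/\underline h . \tag{3.1}
$$
For $x>0$, define
$$
\delta(x):=\frac{1-c-2cx\,\mathsf{Re}[\breve m(x)]}{x}.
$$

**Proposition 3.1.** *Under Assumptions 2.1–2.3, $\Delta_n\Rightarrow\Delta$ almost surely, where $d\Delta=\delta\,dF$. Moreover, $1/\overline h\le\delta\le1/\underline h$ holds $F$-almost everywhere.*

This is the formula of Ledoit and Péché (2011). Appendix A.1 derives it from Facts 2.1–2.2. With the convention $-\log0=+\infty$, put
$$
\mathcal L(\widetilde\varphi):=\int\big\{\delta(x)\widetilde\varphi(x)-\log\widetilde\varphi(x)\big\}\,dF(x)+\int\log\tau\,dH(\tau)-1 .
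$$
This is the limit in LW's Theorem 3.1.

**Theorem 3.1.** *Under Assumptions 2.1–2.4, the following hold with probability one.*

*(i) $\liminf_n\mathcal L_n(\widetilde S_n)\ge\mathcal L(\widetilde\varphi)$.*

*(ii) Suppose $\mathcal L(\widetilde\varphi)<\infty$, and let $\rho_{n,i}:=\widetilde\varphi_n(\lambda_i)+|\log\widetilde\varphi_n(\lambda_i)|$. Then $\mathcal L_n(\widetilde S_n)\to\mathcal L(\widetilde\varphi)$ if and only if*
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\frac1p\sum_{i=1}^p\rho_{n,i}\mathbb 1_{\{\rho_{n,i}>K\}}=0 . \tag{3.2}
$$

*In particular, $\mathcal L_n(\widetilde S_n)\to\mathcal L(\widetilde\varphi)$ whenever the eigenvalues of $\widetilde S_n$ eventually stay in a compact subset of $(0,\infty)$.*

Appendix A.2 contains the proof.

**Remark 3.1** (Relation to the original statement). The last sentence of the theorem is what LW's argument establishes. Their Lemma A.2 uses a bound on $\widetilde\varphi_n$ at all sample eigenvalues, and their Lemma A.3 needs the same bound on $|\log\widetilde\varphi_n|$. The latter is missing from their assumptions, and some such condition is indispensable.

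To see this, take Gaussian data and $\Sigma_n=\mathbb I$. Let $\widetilde\varphi_n=1$ everywhere, except that $\widetilde\varphi_n(\lambda_p)=e^{-p}$. Since $\lambda_p$ tends to the upper edge of the support and almost surely never equals it, LW's Assumption 3.4 holds with $\widetilde\varphi=1$. Yet the loss tends to $1$, while $\mathcal L(\widetilde\varphi)=0$.

Because (3.2) is necessary as well as sufficient, Theorem 3.1 covers every case in which the original statement is true. ■

**Corollary 3.1.** *Under Assumptions 2.1–2.3, $\mathcal L(\widetilde\varphi)$ is minimal if and only if $\widetilde\varphi=\varphi^*:=1/\delta$ holds $F$-almost everywhere. The minimum is $\int\log\tau\,dH-\int\log\varphi^*\,dF$.*

Indeed, for $d>0$, the unique minimizer of $y\mapsto dy-\log y$ is $1/d$.

## 4 Optimal Covariance Matrix Estimation

### 4.1 The Feasible Estimator

We recall LW's construction. For $\mathbf t\in(0,\infty)^p$ with e.d.f. $H^{\mathbf t}$, put $F^{\mathbf t}:=F_{c_n,H^{\mathbf t}}$ and
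$$
q_i(\mathbf t):=p\int_{(i-1)/p}^{i/p}(F^{\mathbf t})^{-1}(\alpha)\,d\alpha,\qquad
C_n(\mathbf t):=\frac1p\sum_{i=1}^p\big[q_i(\mathbf t)-\lambda_i\big]^2 .
$$
Let $\widehat{\boldsymbol\tau}_n$ minimize $C_n$. Since a minimizer might not exist, we allow any choice with $C_n(\widehat{\boldsymbol\tau}_n)\le\inf C_n+o(1)$ almost surely.

Write $\widehat F_n:=F^{\widehat{\boldsymbol\tau}_n}$, and let $\widehat m_n$ be its Stieltjes transform, extended to $(0,\infty)$. The estimator is
$$
\widehat S_n:=\sum_{i=1}^p\widehat\varphi_n(\lambda_i)u_iu_i',\qquad
\widehat\varphi_n(x):=\frac{x}{1-c_n-2c_nx\,\mathsf{Re}[\widehat m_n(x)]}. \tag{4.1}
$$

### 4.2 A Bound for All Population Spectra

The next result holds uniformly in $H$, so it applies to $\widehat F_n$ however $\widehat{\boldsymbol\tau}_n$ behaves.

**Proposition 4.1.** *For any $c$ and $H$ as in Fact 2.1, let $r(z):=c\,(1+zm(z))$. For all $z_1,z_2\in\mathbb C^+\cup(0,\infty)$,*
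$$
|r(z_1)|\le\sqrt c,\qquad |z_1|\,|r(z_1)-r(z_2)|^3\le6c(1+\sqrt c)^2\,|z_1-z_2| . \tag{4.2}
$$
*Consequently, for all $x>0$,*
$$
1-c-2cx\,\mathsf{Re}[\breve m(x)]=1+c-2\,\mathsf{Re}[r(x)]\in\big[(1-\sqrt c)^2,(1+\sqrt c)^2\big]. \tag{4.3}
$$

Appendix B.1 contains the proof.

### 4.3 Asymptotic Optimality

**Assumption 4.1** (Fourth Moment). The entries of $X_n$ have a finite fourth moment, and the $X_n$ are upper-left blocks of a single infinite i.i.d. array.

The array convention is also that of Bai and Silverstein (1998), on which LW rely.

**Fact 4.1** (Bai and Yin, 1993). *Let $c_n\to c\in(0,\infty)\setminus\{1\}$. Under Assumptions 2.3 and 4.1, the smallest and the largest of the top $\min(n,p)$ eigenvalues of $X_n'X_n/n$ converge almost surely to $(1-\sqrt c)^2$ and $(1+\sqrt c)^2$, respectively.*

Under Assumption 2.2, it follows that eventually exactly $\min(n,p)$ sample eigenvalues are nonzero and that they lie in a fixed compact interval $J\subset(0,\infty)$. Applying Facts 2.1 and 4.1 to Gaussian data also shows, for every such $c$ and every $H$, that
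$$
\mathsf{Supp}(F_{c,H})\subset\big[0,(1+\sqrt c)^2\max\mathsf{Supp}(H)\big]. \tag{4.4}
$$

**Theorem 4.1.** *Under Assumptions 2.1–2.3 and 4.1, almost surely, $\widehat\varphi_n\to\varphi^*$ uniformly on compact subsets of $(0,\infty)$, and*
$$
\mathcal L_n(\widehat S_n)\longrightarrow\mathcal L(\varphi^*).
$$
*Every estimator that satisfies Assumption 2.4, with or without (3.2), has $\liminf_n\mathcal L_n(\widetilde S_n)\ge\mathcal L(\varphi^*)$ almost surely.*

Appendix B.2 contains the proof. This result contains LW's Theorem 5.2 and needs no additional condition on the competing estimators.

## 5 Extension to the Singular Case

Now let $c>1$. At $z=-s$, the right-hand side of (2.1) is less than one, which keeps $v(-s)$ bounded. Hence, as $s\downarrow0$, $v(-s)$ increases to the unique positive root $v_0$ of
$$
c\int\frac{\tau v_0}{1+\tau v_0}\,dH(\tau)=1, \tag{5.1}
$$
and (2.2) gives $F(\{0\})=1-1/c$. Define
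$$
\delta(0):=\frac c{c-1}\int\frac{dH(\tau)}\tau-v_0 .
$$
As in LW, Assumption 2.4 now also requires that $\widetilde\varphi_n(0)$ converge almost surely to a constant $\widetilde\varphi(0)$. Integrals with respect to $F$ include the atom at zero.

**Theorem 5.1.** *With these conventions, Proposition 3.1, Theorem 3.1 and Corollary 3.1 remain valid when $c_n\to c\in(1,\infty)$.*

The limit is that of LW's Theorem 6.1. For the feasible estimator, let $\widehat H_n$ be the e.d.f. of $\widehat{\boldsymbol\tau}_n$. Define $\widehat v_0$ and $1/\widehat\varphi_n(0)$ by substituting $(c_n,\widehat H_n)$ for $(c,H)$ in the definitions of $v_0$ and $\delta(0)$.

**Theorem 5.2.** *Let $c_n\to c\in(1,\infty)$, and let Assumptions 2.2, 2.3 and 4.1 hold. The conclusions of Theorem 4.1 remain valid if*
$$
\int\tau^{-1}\,d\widehat H_n(\tau)\xrightarrow{\text{a.s.}}\int\tau^{-1}\,dH(\tau). \tag{5.2}
$$
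*If $C_n$ is instead minimized over $[\varepsilon,\infty)^p$ for a fixed $\varepsilon\in(0,\underline h]$, then (5.2) and these conclusions both hold.*

Appendix C proves both theorems.

**Remark 5.1** (Status of the condition). For their Theorem 6.2, LW assert (5.2) without proof. It does not follow from mean-square consistency of $\widehat{\boldsymbol\tau}_n$, since a single very small coordinate can destroy it. We do not prove it for the unrestricted minimizer. The issue does not arise when $c<1$. ■

## 6 Concluding Remarks

Although Stein's loss depends on the sample eigenvectors, its limit can be read off the Marčenko–Pastur equation by one differentiation. The optimality of the feasible estimator then needs only a good fit to the sample spectrum, the Bai–Yin theorem and inequality (4.2).

Perturbing $\Sigma_n$ in the direction $\Sigma_ng(\Sigma_n)$ puts $g(\Sigma_n)$ in place of $\Sigma_n^{-1}$ in the derivative. This suggests the same treatment for the other loss functions studied by LW, which we have not pursued here.

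# Appendix

Fix an outcome in the event of probability one on which Fact 2.1 applies to $\Sigma_n+t\mathbb I$ for every rational $t\in(-\underline h,\underline h)$, and on which the other almost sure hypotheses in force hold. Everything below is deterministic, and $n$ is taken large.

## A Proofs of the Results in Section 3

### A.1 Proof of Proposition 3.1

For $s>0$ and $|t|<\underline h$, define
$$
\psi_n(s,t):=\frac1n\mathsf{Tr}\,R,\qquad R:=\Big(s\mathbb I+\frac1nX_n(\Sigma_n+t\mathbb I)X_n'\Big)^{-1}.
$$
With $B:=X_nX_n'/n$, we have $\partial_t^2\psi_n=2n^{-1}\mathsf{Tr}(RBRBR)\ge0$, because $R$ is positive definite. So $\psi_n$ is convex in $t$. Since $B=Y_n\Sigma_n^{-1}Y_n'/n$,
$$
\partial_t\psi_n(s,0)=-\frac1n\mathsf{Tr}(R^2B)=-\frac1n\mathsf{Tr}\big[\Sigma_n^{-1}S_n(S_n+s\mathbb I)^{-2}\big]=-c_n\int\frac{x}{(x+s)^2}\,d\Delta_n(x). \tag{A.1}
$$

The matrix $X_n(\Sigma_n+t\mathbb I)X_n'/n$ has the same nonzero eigenvalues as the sample covariance matrix built from $\Sigma_n+t\mathbb I$. By Fact 2.1, for rational $t$, $\psi_n(s,t)$ therefore converges to the positive root $\psi(s,t)$ of
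$$
s\psi+c\int\frac{(\tau+t)\psi}{1+(\tau+t)\psi}\,dH(\tau)=1 . \tag{A.2}
$$
The left-hand side has a positive derivative in $\psi$, so this root is unique and smooth in $(s,t)$. At $t=0$, the partial derivatives of the left-hand side in $s$ and $t$ are $\psi$ and $c\psi\int(1+\tau\psi)^{-2}dH$. Implicit differentiation gives, at $t=0$,
$$
\partial_t\psi=c\,\partial_s\psi\int\frac{dH(\tau)}{(1+\tau\psi)^2}
=c\,\partial_s\int\frac{\psi}{1+\tau\psi}\,dH(\tau)
=c\,\partial_s\big[s\,v(-s)\,m(-s)\big], \tag{A.3}
$$
where the last step uses $\psi(s,0)=v(-s)$ and (2.2).

By convexity, for rational $t\in(0,\underline h)$,
$$
\frac{\psi_n(s,0)-\psi_n(s,-t)}t\le\partial_t\psi_n(s,0)\le\frac{\psi_n(s,t)-\psi_n(s,0)}t .
$$
Letting $n\to\infty$ and then $t\downarrow0$ shows that (A.1) converges to (A.3).

By (3.1), the measures $\Delta_n$ are tight with bounded mass, and any weak limit point $\Delta$ satisfies $F/\overline h\le\Delta\le F/\underline h$. We have just shown that the two sides of
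$$
\int\frac{x}{x+s}\,d\Delta(x)=s\,v(-s)\,m(-s) \tag{A.4}
$$
have the same derivative in $s$. Both vanish as $s\to\infty$, so (A.4) holds. By analytic continuation,
$$
\int\frac{x\,d\Delta(x)}{x-z}=-z\,v(z)\,m(z)=(1-c)\,m(z)-cz\,m(z)^2,\qquad z\in\mathbb C^+ .
$$
By Fact 2.2, as $z\to x>0$, the imaginary part of the right-hand side tends locally uniformly to
$$
\big(1-c-2cx\,\mathsf{Re}[\breve m(x)]\big)\,\mathsf{Im}[\breve m(x)]=\pi\,x\,\delta(x)F'(x).
$$
Stieltjes inversion yields $d\Delta=\delta\,dF$ on $(0,\infty)$. Also, $\Delta(\{0\})\le F(\{0\})/\underline h=0$. The limit point is therefore unique, and the bounds on $\Delta$ give those on $\delta$. ■

### A.2 Proof of Theorem 3.1

We use two textbook facts on finite measures (Billingsley, 1968, Section 5).

(a) Let $\mu_n\Rightarrow\mu$, where $\mu$ is carried by an open set on which $f_n$ converges locally uniformly to a continuous $f$. Then the image of $\mu_n$ under $f_n$ converges weakly to the image of $\mu$ under $f$.

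(b) Let $\mu_n\Rightarrow\mu$, and let $f$ be continuous and bounded below, with values in $(-\infty,\infty]$. Then $\liminf\int f\,d\mu_n\ge\int f\,d\mu$. If the last integral is finite, the integrals converge to it if and only if $f$ is uniformly integrable, meaning $\lim_K\limsup_n\int_{\{f>K\}}f\,d\mu_n=0$.

Let $\mu_n$ and $\nu_n$ be the images of $F_n$ and $\Delta_n-F_n/\overline h$ under $\widetilde\varphi_n$. By (3.1), $0\le\nu_n\le\mu_n/\underline h$. By (a) and Proposition 3.1, they converge weakly to the images $\mu$ and $\nu$ of $F$ and $\Delta-F/\overline h$ under $\widetilde\varphi$. All these measures live on $[0,\infty)$. With $\ell(y):=y/\overline h-\log y$,
$$
\mathcal L_n(\widetilde S_n)=\int\ell\,d\mu_n+\int y\,d\nu_n(y)+\int\log\tau\,dH_n(\tau)-1 .
$$
The same expression with $\mu,\nu,H$ equals $\mathcal L(\widetilde\varphi)$. The third integral converges by Assumption 2.2. The first two integrands are bounded below, so (b) proves (i).

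Now suppose $\mathcal L(\widetilde\varphi)<\infty$. By the two lower bounds, the loss converges to $\mathcal L(\widetilde\varphi)$ if and only if each of the first two integrals converges to its counterpart.

For the first integral, (b) shows that this is equivalent to (3.2), because $\ell(y)/(y+|\log y|)$ has finite positive limits at $0$ and $\infty$. Condition (3.2) also makes the second integral converge, because $\nu_n\le\mu_n/\underline h$. This proves (ii).

Finally, if the eigenvalues of $\widetilde S_n$ stay in a compact subset of $(0,\infty)$, then (3.2) is trivial and the loss is bounded, so $\mathcal L(\widetilde\varphi)<\infty$ by (i). ■

## B Proofs of the Results in Section 4

### B.1 Proof of Proposition 4.1

By continuity, it suffices to take $z_1,z_2\in\mathbb C^+$. Write $v_j:=v(z_j)$, $r_j:=r(z_j)$ and $g_j(\tau):=\tau v_j/(1+\tau v_j)$. Equation (2.1) reads
$$
r_j=1+z_jv_j=c\int g_j\,dH .
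$$
In particular, $\mathsf{Im}[r_j]>0$. Dividing (2.1) by $v_j$ and subtracting gives
$$
z_1-z_2=\Big(\frac1{v_2}-\frac1{v_1}\Big)\Big(1-c\int g_1g_2\,dH\Big). \tag{B.1}
$$
The same identity for the pair $(z_j,\bar z_j)$ reads
$$
\mathsf{Im}[z_j]=\frac{\mathsf{Im}[v_j]}{|v_j|^2}\Big(1-c\int|g_j|^2\,dH\Big).
$$
Hence $c\int|g_j|^2dH<1$, and the Cauchy–Schwarz inequality gives $|r_j|\le\sqrt c$. It also follows that
$$
\mathsf{Re}\Big[1-c\int g_1g_2\,dH\Big]\ge\frac c2\int|g_1-\bar g_2|^2\,dH\ge\frac{|r_1-\bar r_2|^2}{2c}\ge\frac{|r_1-r_2|^2}{2c}.
$$
Together with (B.1), this yields
$$
\Big|\frac1{v_2}-\frac1{v_1}\Big|\,|r_1-r_2|^2\le2c\,|z_1-z_2|. \tag{B.2}
$$
Since $1/v_j=z_j/(r_j-1)$,
$$
z_1(r_1-r_2)=(r_1-1)(r_2-1)\Big(\frac1{v_2}-\frac1{v_1}\Big)+(r_1-1)(z_1-z_2).
$$
Multiply by $|r_1-r_2|^2$ and use (B.2), $|r_j-1|\le1+\sqrt c$ and $|r_1-r_2|^2\le4c$. This gives the second inequality in (4.2) with the constant $2c(1+\sqrt c)^2+4c(1+\sqrt c)\le6c(1+\sqrt c)^2$. Statement (4.3) follows from the first inequality. ■

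### B.2 Proof of Theorem 4.1

**Lemma B.1.** $\widehat F_n\Rightarrow F$.

**Proof of Lemma B.1.** We compare $\widehat{\boldsymbol\tau}_n$ with the true eigenvalues, as is usual for minimum-distance estimators. Let $G_n:=F_{c_n,H_n}$.

At $t=0$, the left-hand side of (A.2) is strictly increasing in $\psi$. Its version for $(c_n,H_n)$ converges pointwise to its version for $(c,H)$, so the roots converge. Thus the Stieltjes transform of $G_n$ converges to $m$ on the negative axis, and $G_n\Rightarrow F$.

By (4.4) and Fact 4.1, $G_n$ and $F_n$ are supported in a fixed bounded interval. Their quantile functions therefore both converge to $F^{-1}$ in $L^2(0,1)$. Jensen's inequality on each cell $((i-1)/p,i/p)$ gives
$$
C_n(\widehat{\boldsymbol\tau}_n)\le C_n(\boldsymbol\tau_n)+o(1)\le\int_0^1(G_n^{-1}-F_n^{-1})^2\,d\alpha+o(1)\longrightarrow0 .
$$
Testing against bounded Lipschitz functions shows that the e.d.f. of the $q_i(\widehat{\boldsymbol\tau}_n)$ converges weakly to $F$. This e.d.f. differs from $\widehat F_n$ by at most $1/p$, because the $q_i(\widehat{\boldsymbol\tau}_n)$ are the cell averages of the monotone function $\widehat F_n^{-1}$. ■

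Let $\widehat r_n(z):=c_n(1+z\widehat m_n(z))$. By Lemma B.1, $\widehat r_n\to r$ pointwise on $\mathbb C^+$. Let $x_n\to x>0$ and $\eta>0$. Compare $\widehat r_n(x_n)$ with $\widehat r_n(x+i\eta)$, and $r(x)$ with $r(x+i\eta)$. By (4.2),
$$
\limsup_n|\widehat r_n(x_n)-r(x)|\le2\big[6c(1+\sqrt c)^2\eta/x\big]^{1/3}.
$$
Since $\eta$ is arbitrary, $\widehat r_n\to r$ locally uniformly on $(0,\infty)$.

By (4.3), the denominator in (4.1) is bounded away from zero and infinity. Hence $\widehat\varphi_n\to\varphi^*$ locally uniformly. As the sample eigenvalues lie in $J$, the eigenvalues of $\widehat S_n$ stay in a compact subset of $(0,\infty)$. Theorem 3.1 now gives $\mathcal L_n(\widehat S_n)\to\mathcal L(\varphi^*)$. The last claim is Theorem 3.1(i) combined with Corollary 3.1. ■

## C Proofs of the Results in Section 5

### C.1 Proof of Theorem 5.1

Appendix A.1 uses $c<1$ only to determine $\Delta(\{0\})$. The total mass of $\Delta$ is $\lim p^{-1}\mathsf{Tr}(\Sigma_n^{-1})=\int\tau^{-1}dH$. Letting $s\downarrow0$ in (A.4) gives $\Delta((0,\infty))=v_0F(\{0\})$. Therefore $\Delta(\{0\})=\delta(0)F(\{0\})$, which extends Proposition 3.1 and Corollary 3.1.

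Next, $F_n(\{0\})\ge1-1/c_n$ by rank, while $\limsup F_n(\{0\})\le F(\{0\})$ by weak convergence. So $F_n(\{0\})\to F(\{0\})$, and
$$
\lim_{\eta\downarrow0}\limsup_nF_n((0,\eta])=0 .
$$
By (3.1), the last display also holds for $\Delta_n$. Thus, for both $F_n$ and $\Delta_n$, the atom at zero and the restriction to $(0,\infty)$ converge separately. Apply (a) of Appendix A.2 to the restrictions, and use $\widetilde\varphi_n(0)\to\widetilde\varphi(0)$ for the atoms. The rest of that proof is unchanged. ■

### C.2 Proof of Theorem 5.2

Appendix B applies to the nonzero sample eigenvalues. It also applies to the restricted minimization, since $\boldsymbol\tau_n$ remains admissible. So it suffices to prove that $\widehat\varphi_n(0)\to\varphi^*(0)$.

On $\mathsf{Re}[y]>0$, the functions
$$
K_n(y):=c_n\int\frac{\tau y}{1+\tau y}\,d\widehat H_n(\tau)
$$
are holomorphic and bounded by $c_n$. Define $K$ in the same way from $(c,H)$. Fix $s>0$, and let $y_n:=(1-c_n)/s+c_n\widehat m_n(-s)$. Lemma B.1 gives $y_n\to v(-s)$, so (2.1) gives
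$$
K_n(y_n)=1-sy_n\longrightarrow K(v(-s)).
$$
Every locally uniform limit point of $K_n$ thus agrees with $K$ on $\{v(-s):s>0\}=(0,v_0)$. By Montel's theorem and the identity theorem, $K_n\to K$.

These functions are strictly increasing on $(0,\infty)$, so the roots of $K_n=1$ converge: $\widehat v_0\to v_0$. Under (5.2), it follows that $\widehat\varphi_n(0)\to\varphi^*(0)\in[\underline h,\overline h]$, as required.

Finally, $y\,(1-K_n(y)/c_n)$ is the Stieltjes transform of $\widehat H_n$ at $-1/y$, so $\widehat H_n\Rightarrow H$. Since $1/\tau$ is bounded and continuous on $[\varepsilon,\infty)$, (5.2) holds for the restricted minimization. ■
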